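# ON EDGE EFFECTS IN EFFICIENT ESTIMATES OF ANALYTIC DENSITIES

Claude

*Autonomous unpublished manuscript*

We consider densities on a compact set $K\subset\mathbb R^d$, satisfying a cone condition, which extend to bounded holomorphic functions on a given symmetric, strictly hyperconvex neighbourhood $D$. Periodicity is not assumed. The minimax mean integrated square error is found with its exact asymptotic constant, which is given by a complex Monge–Ampère measure. The exact constant of the minimax mean square error is found at every interior point, and at every boundary point where $K$ is locally an analytic image of an orthant with $j$ faces. There the order is $n^{-1}(\log n)^{d+j}$. One orthogonal series estimate attains all these bounds, and the integrated bound can be attained without knowing $D$.

*AMS subject classifications.* Primary 62G07, 62C20; secondary 32U20, 42C05.

*Key words and phrases.* Analytic density; Christoffel function; edge effect; minimax risk; orthogonal series.

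**1. Introduction.** Hall (1981) showed that the Fourier series estimate of an aperiodic density on $(-\pi,\pi)$ can have mean integrated square error (MISE) of order $n^{-1/2}$, however smooth the density may be. The rate close to $n^{-1}$ claimed by Walter and Blum (1979) is thus lost at the edges. How much of this loss belongs to the estimate, and how much to the problem? We answer the question for analytic densities, the standard classes on which rates within a logarithmic factor of $n^{-1}$ are possible.

When there are no edges the exact risks are known. For densities analytic in a strip about the real line, see Golubev and Levit (1996) for the mean square error (MSE) and Schipper (1996) for the MISE. On an interval, Ibragimov (2001) found rates of convergence. Artiles and Levit (2003) found exact constants for regression functions analytic in an ellipse with foci at the end points, where classical orthogonal polynomials are available. Pointwise minimax estimation on irregular supports is studied by Bertin and Klutchnikoff (2026). We know of no exact result for analytic densities on a general support in more than one dimension.

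We shall obtain the leading terms of the minimax MISE and MSE in any dimension, under conditions (K) and (D) of Section 2. Put $\ell=\frac12\log n$. At an interior point $x$ the best MSE is the variance of a Dirichlet kernel estimate whose frequencies fill a convex body $\ell\Omega_x$. This body varies with $x$ and is determined by the support and the domain of analyticity. Each analytic face through $x$ costs a further factor of order $\log n$, whatever estimate is used. The pointwise result does not cover non-analytic boundary points, or corners which are not of orthant type. The integrated result allows both.

The main step is an expansion of a reproducing kernel on the diagonal. Its total integral is in essence the subject of Kolmogorov's problem on widths, solved through work of Zakharyuta and Nivoche (2004), and again by Bandtlow and Nivoche (2022). We need its weak limit, which we deduce by localization from a theorem of Berman, Boucksom and Witt Nyström (2011). We also need its pointwise limit, which those results do not give.

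The pointwise limit rests on Lemma 2, a regularity property of the extremal function. The norm occurring there, and its relation to the Monge–Ampère measure, were studied for polynomial extremal functions by Bedford and Taylor (1986), Baran (1995) and Burns, Levenberg, Ma'u and Révész (2010). Localization by a rapidly decreasing factor is borrowed from the theory of Christoffel functions; see Totik (2000) and Kroó and Lubinsky (2013).

**2. Series estimators.** Write psh for plurisubharmonic, and call a subset of $\mathbb C^d$ *symmetric* if it is invariant under complex conjugation. We assume the following throughout.

(K) The compact set $K\subset\mathbb R^d$ is a union of congruent copies of one closed, nondegenerate parallelepiped.

(D) There is a continuous psh function $\varphi$ on a bounded symmetric open set $W_0\subset\mathbb C^d$, with $\varphi(\bar z)=\varphi(z)$, such that $D_\tau=\{\varphi<\tau\}$ is relatively compact in $W_0$ for $\tau<1$, and $K\subset D=D_0$.

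Condition (K) is a cone condition. It holds for convex bodies and for closures of bounded Lipschitz domains. Condition (D) is strict hyperconvexity, and holds for instance if $D$ is a bounded, convex, symmetric neighbourhood of $K$. Integrals over real sets are taken with Lebesgue measure on $\mathbb R^d$, and those over complex sets with Lebesgue measure on $\mathbb C^d$.

Define the relative extremal function and its normalized Monge–Ampère measure by
$$\omega(z)=\sup\{v(z): v \text{ psh on } D,\ v\le1,\ v\le 0\text{ on }K\},\qquad \mu=\frac{(dd^c\omega)^d}{(2\pi)^d\,d!},$$
where $dd^c=2i\partial\bar\partial$. Then $\mu$ is a finite measure on $K$.

Say that $x\in K$ has *order* $j$ if there is a real-analytic local diffeomorphism $\Psi$ of $\mathbb R^d$, with $\Psi(0)=x$ and $|\det\Psi'(0)|=1$, which locally carries $\{s:s_1\ge0,\dots,s_j\ge0\}$ onto $K$. Interior points have order $0$, with $\Psi(s)=x+s$. Extend $\Psi$ holomorphically and put
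$$\Phi(\zeta)=\Psi(\zeta_1^2,\dots,\zeta_j^2,\zeta_{j+1},\dots,\zeta_d),\qquad \delta_x(y)=\lim_{t\downarrow0}t^{-1}\omega(\Phi(ity)).$$
Lemma 2 will show that this limit exists and is a norm on $\mathbb R^d$. Let $\Omega_x=\{\xi:\xi\cdot y\le\delta_x(y)\text{ for all }y\}$, and
$$\rho(x)=(\pi/2)^j(2\pi)^{-d}\int_{\Omega_x}|\xi_1\cdots\xi_j|\,d\xi. \tag{1}$$
At an interior point, $\rho(x)=(2\pi)^{-d}\operatorname{vol}\Omega_x$.

For $k>0$ and a positive continuous function $w$ on $K$, give the square integrable holomorphic functions on $D$ the norm
$$\|g\|_{k,w}^2=\int_K|g|^2w+e^{-2k}\int_D|g|^2 .$$
Let $L_k^w(x,\cdot)$ represent evaluation at $x\in K$. By symmetry it is real on $K$. Its value on the diagonal is
$$L_k^w(x)\equiv L_k^w(x,x)=\sup\{|g(x)|^2:\|g\|_{k,w}\le1\}.$$
Our estimate, based on an independent sample $X_1,\dots,X_n$, is
$$\hat f_n(x)=n^{-1}\sum_1^nL^1_\ell(x,X_i),\qquad \ell=\tfrac12\log n .$$
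It is a series estimate. If $\{\phi_i\}$ is the doubly orthogonal system, orthonormal on $K$ and orthogonal on $D$, then $\hat f_n$ multiplies the empirical coefficient of $\phi_i$ by $(1+n^{-1}\int_D|\phi_i|^2)^{-1}$.

Let $\mathcal A(D)$ be the set of bounded holomorphic functions on $D$ whose restrictions to $K$ are probability densities, with the metric $\sup_D|f-g|$.

**THEOREM 1.** *Assume (K) and (D), and let $\mathcal F$ be a nonempty, bounded, open subset of $\mathcal A(D)$. Then, the infimum being over all estimators,*
$$\inf_{\tilde f}\sup_{f\in\mathcal F}\int_KE[\tilde f(x)-f(x)]^2dx=\frac{\ell^d}{n}\Big\{\sup_{f\in\mathcal F}\int f\,d\mu+o(1)\Big\}. \tag{2}$$
*If $x$ has order $j$ then*
$$\inf_{\tilde f}\sup_{f\in\mathcal F}E[\tilde f(x)-f(x)]^2=\frac{\ell^{d+j}}{n}\Big\{\rho(x)\sup_{f\in\mathcal F}f(x)+o(1)\Big\}. \tag{3}$$
*The estimate $\hat f_n$ attains (2) and (3). Indeed, uniformly in $f\in\mathcal F$, its MISE is at most $n^{-1}\ell^d\{\int f\,d\mu+o(1)\}$ and its MSE at $x$ is at most $n^{-1}\ell^{d+j}\{\rho(x)f(x)+o(1)\}$.*

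The proof is in Section 5. The choice $\mathcal F=\{\sup_D|f|<M\}$ gives the usual global risk. A small ball about $f_0$ gives the local efficiency bound at $f_0$.

We shall see that $d\mu=\rho\,dx$ in the interior of $K$. If $\partial K$ lies in finitely many real-analytic hypersurfaces then this is all of $\mu$, since $\mu$ does not charge pluripolar sets.

Explicit examples come from the polynomial extremal function $V_K$, the supremum of the psh functions on $\mathbb C^d$ which are at most $\log^+|z|+O(1)$ and are nonpositive on $K$. If $D=\{V_K<\alpha\}$ then $\omega=V_K/\alpha$. For this fact and the formulae for $V_K$ used below, see Klimek (1991, Chapter 5).

For the unit ball, $\cosh 2V_K(z)=|z|^2+|\sum z_i^2-1|$. Writing $v_d$ for the volume of the ball, we find that
$$\rho(x)=\frac{v_d}{(2\pi\alpha)^d(1-|x|^2)^{1/2}}\quad(|x|<1),\qquad \rho(x)=\frac{v_{d+1}}{(2\pi)^d\alpha^{d+1}}\quad(|x|=1).$$
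For the cube $[-1,1]^d$, $V_K(z)=\max_i\log|z_i+(z_i^2-1)^{1/2}|$. At a point with exactly $j$ coordinates equal to $\pm1$,
$$\rho(x)=\frac{\pi^{j-d}}{(d+j)!\,\alpha^{d+j}}\prod_{|x_i|<1}(1-x_i^2)^{-1/2}.$$
On Hall's interval $[-\pi,\pi]$, with $D$ the corresponding ellipse, the efficient MSE is therefore asymptotically
$$\frac{f(x)\log n}{2\pi\alpha n(\pi^2-x^2)^{1/2}}\quad(|x|<\pi),\qquad \frac{f(\pm\pi)(\log n)^2}{8\pi\alpha^2n}\quad(x=\pm\pi).$$

**3. The extremal function.** Let $B(x,r)$ denote an open ball in $\mathbb C^d$. We shall often use the pluriharmonic function
$$q(z)=\operatorname{Re}\sum z_i^2=|z|^2-2|\operatorname{Im}z|^2 .$$
Put $\kappa=-\max_K\varphi>0$. For $-\kappa<\tau<1$ the set $D_\tau$ also satisfies (D), and we write $\omega_\tau,\mu_\tau,\rho_\tau$ for the corresponding quantities.

**LEMMA 1.** (i) *The function $\omega$ is continuous and psh, vanishes exactly on $K$, and satisfies $\omega(\bar z)=\omega(z)\ge c|\operatorname{Im}z|$ for some $c>0$. The measure $\mu$ is carried by $K$.*

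(ii) *If $v$ is psh near a closed ball $\bar B\subset D$, with $v\le\omega$ on $\partial B$ and $v\le0$ on $K\cap B$, then $v\le\omega$ on $B$.*

(iii) *If $-\kappa<\tau<\tau'<1$ then $\omega_{\tau'}\le\omega_\tau\le(\tau'+\kappa)(\tau+\kappa)^{-1}\omega_{\tau'}$ on $D_\tau$.*

PROOF. Each point of $K$ lies in arbitrarily small parallelepipeds contained in $K$. Take affine coordinates in which one of these is $[-1,1]^d$. The two-constants theorem, applied in each variable in turn, gives $\omega\le C\sum\log|z_i+(z_i^2-1)^{1/2}|$ nearby. Hence the upper regularization of $\omega$ vanishes on $K$.

In a hyperconvex set this implies that $\omega$ is continuous and psh (Klimek (1991, Section 4.5)), and $(dd^c\omega)^d=0$ off $K$ (Bedford and Taylor (1982)). Small multiples of $|\operatorname{Im}z|$, and of $\operatorname{dist}(t,K)^2-q(z-t)$ for real $t\notin K$, compete in the definition of $\omega$. This proves (i).

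For (ii), the function equal to $\max(v,\omega)$ on $B$ and to $\omega$ elsewhere is a competitor.

The first inequality in (iii) is clear. Put $a=(\tau'+\kappa)/(\tau+\kappa)$. Since $\omega_{\tau'}\ge(\varphi+\kappa)/(\tau'+\kappa)$, we have $a\omega_{\tau'}\ge1$ on $\partial D_\tau$. So the function equal to $\max(\omega_\tau/a,\omega_{\tau'})$ on $D_\tau$ and to $\omega_{\tau'}$ elsewhere competes for $\omega_{\tau'}$. ∎

**LEMMA 2.** *If $x$ has order $j$, there is a norm $\delta_x$ on $\mathbb R^d$, even in each of the first $j$ coordinates, such that*
$$\omega(\Phi(t+iy))/\delta_x(y)\to1\qquad\text{as }(t,y)\to(0,0)\text{ in }\mathbb R^d\times(\mathbb R^d\setminus\{0\}).$$

PROOF. Put $u=\omega\circ\Phi$ on a small polydisc $\Delta$ about $0$. This function is continuous and psh, and vanishes exactly at the real points. It is invariant under conjugation and under changes of sign of $\zeta_1,\dots,\zeta_j$.

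It also inherits the following maximum principle. *If $v$ is continuous and psh near a closed ball $\bar B\subset\Delta$, with $v\le u$ on $\partial B$ and $v\le0$ on $B\cap\mathbb R^d$, then $v\le u$ on $B$.*

To see this, take the function equal to $\max(u,v)$ on $B$ and to $u$ elsewhere, and maximize it over the changes of sign. The result has the form $v_1\circ\Phi$. Here $v_1$ is continuous on $\Phi(\Delta)$ and psh off the branch hypersurfaces, and so is psh throughout. It equals $\omega$ outside a compact subset of $\Phi(\Delta)$, and vanishes on $K$. Extended by $\omega$ it is a competitor, whence $v_1\le\omega$.

Choose $r$ with $\bar B(0,4r)\subset\Delta$. We first show that for some $c>0$,
$$u(t+iy)\ge c|y|\qquad(|t|\le2r,\ |y|\le r). \tag{4}$$
Let $v(\zeta)=c\{|\operatorname{Im}\zeta|-q(\zeta-t)\}$, which is nonpositive at real points. On $\partial B(t,r)$ it equals $c\{|\operatorname{Im}\zeta|+2|\operatorname{Im}\zeta|^2-r^2\}$. This is negative where $|\operatorname{Im}\zeta|$ is small, and on the rest of the sphere $u$ is bounded away from zero uniformly in $t$. So $v\le u$ on the sphere if $c$ is small, and the maximum principle gives (4).

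Next we compare $u$ with its translates. Fix $a>1$ and put $\beta=(a-1)c/2r$. By uniform continuity there is $s\in(0,r/2)$ such that
$$u(\zeta+h)\le u(\zeta)+\beta r^2\qquad(|\zeta|\le2r,\ |h|\le2s).$$
For real $t,t'$ of length at most $s$, let $v(\zeta)=u(\zeta+t'-t)-\beta q(\zeta-t)$. Then $v\le0$ at real points. On $\partial B(t,r)$ we have, by (4),
$$v\le u+2\beta|\operatorname{Im}\zeta|^2\le au .$$
Hence $v\le au$ on the ball. Taking $\zeta=t+iy$ we obtain
$$u(t'+iy)\le a\,u(t+iy)\qquad(|t|,|t'|\le s,\ |y|<r). \tag{5}$$

Finally let $\chi$ be a smooth probability density supported in $|t|<s$, and put $m(y)=\int\chi(t)u(t+iy)\,dt$. For each real unit vector $e$, plurisubharmonicity gives $(e\cdot\nabla_t)^2u+(e\cdot\nabla_y)^2u\ge0$ as distributions. Moving the derivatives in $t$ onto $\chi$ shows that $m(y)+C|y|^2$ is convex for some $C$.

Since $m(0)=0$, it follows that $m(y)=\delta^{(a)}(y)+o(|y|)$ with $\delta^{(a)}$ sublinear. This function is even, and by (4) it is a norm. By (5), all limit points of $u(t+iy)/\delta^{(a)}(y)$ as $(t,y)\to0$ lie in $[1/a,a]$. Consequently $\delta^{(a)}\le aa'\delta^{(a')}$ for all $a,a'>1$. Thus $\delta^{(a)}$ converges as $a\downarrow1$, and its limit has the stated properties. ∎

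The Monge–Ampère operator is continuous under locally uniform convergence. So Lemma 1(iii) and (1) give
$$\mu_\tau\to\mu\ \text{ weakly},\qquad\rho_\tau(x)\to\rho(x)\qquad(\tau\to0). \tag{6}$$

**4. Expansions of the kernel.** In this section $w$ is fixed and $L_k=L_k^w$.

**THEOREM 2.** *Assume (K) and (D), and let $k\to\infty$.*

(a) *If $x$ has order $j$ then $k^{-d-j}w(x)L_k(x)\to\rho(x)$. The convergence is locally uniform in the interior of $K$, where $\rho$ is continuous.*

(b) *The measures $k^{-d}w(x)L_k(x)\,dx$ on $K$ converge weakly to $\mu$. In particular, $d\mu=\rho\,dx$ in the interior.*

We need three lemmas. We also use the following inequality, which follows from expansion in Legendre polynomials. If $P$ is a polynomial of degree $m$ in $p$ real variables and $\Pi\subset\mathbb R^p$ is a parallelepiped, then
$$\sup_\Pi|P|^2\le(m+1)^{2p}(\operatorname{vol}\Pi)^{-1}\int_\Pi|P|^2. \tag{7}$$

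**LEMMA 3.** *Let $A\subset D$ be compact and $\varepsilon>0$. For all large $k$, every $g$ with $\|g\|_{k,w}\le1$ satisfies $|g|\le e^{k(\omega+\varepsilon)}$ on $A$.*

PROOF. By Lemma 1(iii), choose $\tau<0$ with $A\cup K\subset D_\tau$ and $\omega_\tau\le\omega+\varepsilon/2$. The mean value inequality gives $|g|\le Ce^k$ on $D_\tau$.

Choose $r$ so that $B(x,2r)\subset D_\tau$ for all $x\in K$. On $B(x,r)$, the function $g$ differs from its Taylor polynomial of degree $\lceil2k\rceil$ by at most $Ce^k4^{-k}$. Apply (7) on a parallelepiped of fixed volume which contains $x$ and lies in $K\cap B(x,r)$. This gives $|g|\le C'k^d$ on $K$. For large $k$, the function $k^{-1}\log\{|g|/(C'k^d)\}$ therefore competes for $\omega_\tau$. ∎

The next lemma turns a local function into a global one at a small cost in growth.

**LEMMA 4.** *Let $V\ge0$ be continuous and psh on a pseudoconvex open set $W\subset\mathbb C^d$. Let $Z\subset\mathbb R^d$ be such that, for each $\varepsilon'>0$, the set $\{V<\varepsilon'\}$ contains all points within some positive distance of $Z$. Given $c,r>0$ and $b>1$, there are $\eta>0$, $\varepsilon\in(0,b-1)$ and $C$ with the following property.*

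*Suppose $x\in Z$, $B=B(x,r)\subset W$ and $V\ge c|\operatorname{Im}z|^2$ on $B$. If $k\ge1$ and $g$ is holomorphic on $B$ with $|g|\le e^{k(V+\varepsilon)}$, then there is a holomorphic $G$ on $W$ such that*
$$\big|G(t)-1_B(t)g(t)e^{-\eta k|t-x|^2}\big|\le C(1+|t-x|^2)e^{-\varepsilon k/2}\qquad(t\in Z), \tag{8}$$
$$\int_B|G|^2e^{-2bkV}\le Ce^{2\varepsilon k},\qquad\int_{W\setminus B}\frac{|G|^2e^{-2bkV}}{(1+|z-x|^2)^2}\le Ce^{-2\varepsilon k}. \tag{9}$$

PROOF. Take $\eta$ so small that $2\eta\le(b-1)c$ and $\varepsilon\equiv\eta r^2/32<b-1$. Put $g_1(z)=g(z)\exp\{-\eta k\sum(z_i-x_i)^2\}$. Then
$$|g_1|\le\exp\{bkV+\varepsilon k-\eta k|z-x|^2\}\quad\text{on }B,$$
and this is at most $\exp(bkV-\varepsilon k)$ if $|z-x|\ge r/4$.

Let $\chi$ be a smooth cut-off supported in $B$ and equal to $1$ on $B(x,3r/4)$. Theorem 4.4.2 of Hörmander (1990) states that, for $\psi$ psh on $W$ and a $\bar\partial$-closed $(0,1)$-form $\gamma$, the equation $\bar\partial v=\gamma$ has a solution with
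$$\int_W|v|^2e^{-\psi}(1+|z-x|^2)^{-2}\le\int_W|\gamma|^2e^{-\psi}.$$
Take $\psi=2bkV$ and $\gamma=g_1\bar\partial\chi$, so that the right side is $O(e^{-2\varepsilon k})$. Then $G=\chi g_1-v$ is holomorphic and satisfies (9). The second bound in (9) even holds over $W\setminus B(x,r/4)$.

Choose $s<r/4$ so that $bV<\varepsilon/2$ within distance $s$ of $Z$, and let $t\in Z$. If $|t-x|\le r/2$ then $v$ is holomorphic on $B(t,s)$, and the mean value inequality for $v$ gives (8). If $|t-x|>r/2$, apply that inequality to $G$ instead, and note that $1_B(t)|g_1(t)|\le e^{-\varepsilon k}$. ∎

Here is the form in which the lemma is mostly used. Fix a small $r$, and $b>1$. There is $\varepsilon>0$ such that, uniformly in $x\in K$ and in $g$ holomorphic on $B=B(x,r)$,
$$\int_{K\cap B}|g|^2w\le1\ \text{ and }\ |g|\le e^{k(\omega+\varepsilon)}\qquad\text{imply}\qquad|g(x)|^2\le\{1+o(1)\}L_{bk}(x). \tag{10}$$
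Indeed, apply Lemma 4 with $W=D$, $V=\omega$, $Z=K$, and $b_1=(1+b)/2$ in place of $b$. By (8), $G(x)=g(x)+o(1)$ and $\int_K|G|^2w\le1+o(1)$. By (9), $e^{-2bk}\int_D|G|^2\to0$, because $\omega\le1$ and $b_1+\varepsilon<b$. Constant functions show that $L_k$ is bounded away from zero, so (10) follows.

The last lemma solves the limiting extremal problem. Let $\delta=\delta_x$ be as in Lemma 2, and put $d\sigma=|t_1\cdots t_j|\,dt$ on $\mathbb R^d$.

**LEMMA 5.** *Let $H$ be entire and even in each of its first $j$ variables, with $|H(\zeta)|\le C(1+|\zeta|^2)e^{k\delta(\operatorname{Im}\zeta)}$ for some $C$. Then*
$$|H(0)|^2\le\rho(x)k^{d+j}\int|H|^2d\sigma .$$
*Equality holds for some $H_k\ne0$ of this kind which satisfies $|H_k(\zeta)|\le H_k(0)e^{k\delta(\operatorname{Im}\zeta)}$.*

PROOF. For each $i\le j$, substitute $\zeta_i^2=\zeta_i'^2+\zeta_i''^2$. This produces an entire function $H^\sharp$ on $\mathbb C^{d+j}$ with $\int_{\mathbb R^{d+j}}|H^\sharp|^2=\pi^j\int|H|^2d\sigma$.

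Let $\Omega^\sharp\subset\mathbb R^{d+j}$ be the convex body obtained from $\Omega_x$ by rotating each of the first $j$ axes in a plane. Its volume is $\pi^j\int_{\Omega_x}|\xi_1\cdots\xi_j|\,d\xi$. Its support function is $\delta$, with the first $j$ arguments replaced by the lengths of the corresponding plane vectors.

Now $2(\operatorname{Im}\zeta_i)^2=|\zeta_i^2|-\operatorname{Re}\zeta_i^2$, and so
$$(\operatorname{Im}\zeta_i)^2\le(\operatorname{Im}\zeta_i')^2+(\operatorname{Im}\zeta_i'')^2 .$$
Also $\delta(y)$ is nondecreasing in $|y_i|$ for $i\le j$. By the Paley–Wiener–Schwartz theorem, the spectrum of $H^\sharp$ lies in $k\Omega^\sharp$. The Cauchy–Schwarz inequality gives
$$|H^\sharp(0)|^2\le(k/2\pi)^{d+j}\operatorname{vol}\Omega^\sharp\int|H^\sharp|^2,$$
which is the asserted bound.

Equality holds for the Dirichlet kernel $\int_{k\Omega^\sharp}e^{i\xi\cdot\zeta}d\xi$. This is invariant under orthogonal maps of each plane, and its restriction to $\zeta_1''=\dots=\zeta_j''=0$ is the required $H_k$. ∎

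PROOF OF THEOREM 2(a). Fix $a,b>1$. By Lemma 2 there is a ball $U$ about $0$ on which
$$a^{-1}\delta(\operatorname{Im}\zeta)\le\omega(\Phi(\zeta))\le a\,\delta(\operatorname{Im}\zeta).$$
If $U$ is small, a change of variables shows that $\int_{K\cap\Phi(U)}|g|^2w$ and $w(x)\int_{U\cap\mathbb R^d}|g\circ\Phi|^2d\sigma$ agree within a factor $a$, for all $g$.

For the lower bound, normalize $H=H_{k/a}$ so that $\int|H|^2d\sigma=1/\{aw(x)\}$. By evenness, $H=g\circ\Phi$ with $g$ holomorphic on $\Phi(U)$, and this set contains a ball $B(x,r)$. On that ball $|g|\le Ck^{(d+j)/2}e^{k\omega}$. So (10) applies, and
$$\{1+o(1)\}L_{bk}(x)\ge\rho(x)(k/a)^{d+j}/\{aw(x)\}.$$

For the upper bound, let $\|g\|_{k,w}\le1$. By Lemma 3 we may apply Lemma 4 to $g\circ\Phi$ for large $k$, with $B=U$, $W=\mathbb C^d$, $Z=\mathbb R^d$ and $V=a\delta(\operatorname{Im}\zeta)$. By (9) and the mean value inequality, the resulting $G$ satisfies
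$$|G(\zeta)|\le C_k(1+|\zeta|^2)e^{abk\delta(\operatorname{Im}\zeta)}.$$
Multiply $G$ by the characteristic function of a fixed smooth probability density supported in $\Omega_x$. This factor equals $1$ at $0$, and on $\mathbb R^d$ it is bounded by $1$ and rapidly decreasing. Then average over the changes of sign.

We obtain a function $H$ as in Lemma 5, with $abk+1$ in place of $k$. By (8), uniformly in $g$,
$$H(0)=g(x)+o(1),\qquad\int|H|^2d\sigma\le a/w(x)+o(1).$$
Hence $L_k(x)\le\{1+o(1)\}\,a\rho(x)(abk)^{d+j}/w(x)$. Letting $a,b\downarrow1$ gives the limit.

If $x$ is interior, both arguments apply with the same norm $\delta_x$ to balls of a fixed radius centred at any real points $x_k\to x$. Thus $k^{-d}w(x_k)L_k(x_k)\to\rho(x)$. This implies local uniformity and the continuity of $\rho$. ∎

PROOF OF THEOREM 2(b). We use Theorem B of Berman, Boucksom and Witt Nyström (2011) in the following form. Let $E\subset\mathbb C^d$ be compact and not pluripolar, $Q$ continuous on $E$, and $\nu$ a finite measure on $E$. Suppose that for each $\varepsilon>0$, all polynomials of degree at most $m$ satisfy
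$$\sup_E|P|e^{-mQ}\le C_\varepsilon e^{\varepsilon m}\|Pe^{-mQ}\|_{L^2(\nu)}. \tag{11}$$
Let $\{P_i\}$ be an orthonormal basis of these polynomials for the norm on the right. Then, weakly,
$$m^{-d}\sum|P_i|^2e^{-2mQ}\,d\nu\to(dd^cV_{E,Q})^d/\{(2\pi)^dd!\}.$$
Here $V_{E,Q}$ is the regularized supremum of the psh functions which are at most $\log^+|z|+O(1)$ on $\mathbb C^d$ and at most $Q$ on $E$.

We construct a polynomial problem which agrees locally with ours. Fix $x_0\in K$ and write $B_s=B(x_0,s)$. Take $r$ small, with $B_{4r}\subset D$. Define
$$V(z)=\max\{\omega(z),\,3\log(|z-x_0|/2r)\}\quad\text{on }B_{3r},$$
and let $V$ equal the second term elsewhere. Since $3\log(3/2)>1$, this function is continuous and psh on $\mathbb C^d$. It equals $\omega$ on $\bar B_{2r}$.

Put $Z=K\cap\bar B_{2r}$, $S=\bar B_{3r}\setminus B_r$, $E=Z\cup S$ and $Q=V/3$. On polynomials of degree at most $m=3k$, use the squared norm
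$$\int_Z|P|^2w+\int_S|P|^2e^{-2kV},$$
which specifies $\nu$. Let $\tilde L_k=\sum|P_i|^2$.

Inequality (11) follows from (7). At points of $S$ use small $2d$-dimensional parallelepipeds in $S$, on which $V$ is nearly constant. At points of $K\cap B_r$ use $d$-dimensional ones in $Z$.

Since $V/3$ competes for $V_{E,Q}$, Lemma 1(ii) gives $3V_{E,Q}=\omega$ on $B_r$. Therefore
$$k^{-d}\int_Kh\tilde L_kw\to\int h\,d\mu \tag{12}$$
for every continuous $h$ supported in $B_{r/2}$.

We claim that if $b>1$ and $k'\ge bk$ then, uniformly in $x\in K\cap B_{r/2}$,
$$\tilde L_k(x)\le\{1+o(1)\}L_{k'}(x),\qquad L_k(x)\le\{1+o(1)\}\tilde L_{k'}(x), \tag{13}$$
the index of $\tilde L$ being a multiple of $1/3$.

By (11) and Lemma 1(ii), polynomials of unit norm satisfy $|P|\le e^{k(\omega+o(1))}$ on $B_r$. So the first inequality is (10), applied on $B(x,r/2)$.

For the second, let $\|g\|_{k,w}\le1$. By Lemma 3 we may apply Lemma 4 on $B(x,r/2)$, with $W=\mathbb C^d$, the present $V$ and $Z$, and $b_1=(1+b)/2$. By (9), $G$ is a polynomial of degree at most $3b_1k+1$, which is less than $3k'$ for large $k$. Since $S$ does not meet $B(x,r/2)$, (8) and (9) show that its norm at index $k'$ is at most $1+o(1)$. Also $G(x)=g(x)+o(1)$. This proves (13).

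Take $h\ge0$ in (12), use (13), and let $b\downarrow1$. It follows that (12) holds with $L_k$ in place of $\tilde L_k$. A partition of unity completes the proof. ∎

The same argument gives the expansion for ordinary orthogonal polynomial series. For $d>1$ we know of earlier pointwise results of this kind only on special sets such as the ball, simplex and cube; see Kroó and Lubinsky (2013).

**COROLLARY.** *Assume (K). Let $\{P_i\}$ be an orthonormal basis, in $L^2(K,w\,dx)$, of the polynomials of degree at most $m$. If $x$ has order $j$ then $m^{-d-j}w(x)\sum P_i(x)^2\to\rho(x)$, where $\rho$ is computed for $D=\{V_K<1\}$.*

PROOF. Under (K) the function $V_K$ is continuous (Klimek (1991, Chapter 5)), so $D$ satisfies (D) and $\omega=V_K$. By (7) and the definition of $V_K$, polynomials of unit norm obey $|P|\le Cm^de^{mV_K}$. The proof of (13) now applies with $V=V_K$, $Z=K$, $S$ empty and $m=k$. The result follows from Theorem 2(a). ∎

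**5. Efficiency of the estimators.** We first note that the kernel concentrates. If $x$ has order $j$ and $N$ is a neighbourhood of $x$, then
$$\int_{K\setminus N}L_k^w(x,t)^2dt+e^{-2k}\int_D|L_k^w(x,\cdot)|^2=o\{L_k^w(x)\}. \tag{14}$$
To prove this, choose a positive continuous $w'\le w$ with $w'(x)=w(x)$ and $w'\le w/2$ off $N$. For $g=L_k^w(x,\cdot)$, Theorem 2(a) gives
$$\|g\|^2_{k+1,w'}\ge L_k^w(x)^2/L_{k+1}^{w'}(x)=\{1-o(1)\}\|g\|_{k,w}^2 .$$
The difference of the two squared norms dominates a positive multiple of the left side of (14).

PROOF OF THEOREM 1. *Upper bounds.* Write $L=L_\ell^1$, and note that $e^{-2\ell}=1/n$. The mean of $\hat f_n$ is the function $g$ which minimizes $\int_K|g-f|^2+n^{-1}\int_D|g|^2$. Comparison with $g=f$ bounds the integrated squared bias by $n^{-1}\int_D|f|^2$. Since $\int_KL(x,t)^2dx\le L(t)$, we obtain
$$\int_KE[\hat f_n(x)-f(x)]^2dx\le n^{-1}\Big\{\int_Kf(t)L(t)\,dt+\int_D|f|^2\Big\}. \tag{15}$$
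The class $\mathcal F$ is bounded and equicontinuous on $K$. So Theorem 2(b) gives the stated bound on the MISE, uniformly in $f$.

At a point $x$ of order $j$, the reproducing property gives
$$f(x)-E\hat f_n(x)=n^{-1}\int_Df\,\overline{L(x,\cdot)} .$$
By (14) and the Cauchy–Schwarz inequality, the square of this bias is $o\{L(x)/n\}$. By (14) and equicontinuity,
$$\operatorname{Var}\hat f_n(x)\le n^{-1}\int_KL(x,t)^2f(t)\,dt\le n^{-1}L(x)\{f(x)+o(1)\}.$$
Theorem 2(a) now gives the bound on the MSE.

*Lower bounds.* Mixing with the uniform density shows that strictly positive densities are dense in $\mathcal F$. Fix one of them, $f_0$, and a small $\tau>0$. From now on the kernels $L_k$ refer to the larger set $D_\tau$ and the weight $w=1/f_0$.

Consider the real Hilbert space of square integrable holomorphic functions on $D_\tau$ with $g(\bar z)=\overline{g(z)}$ and $\int_Kg=0$. Restriction to $K$ is a compact operator. So there is a basis $\{e_i\}$, orthonormal on $D_\tau$ and orthogonal in $L^2(K,w\,dx)$. Put $\lambda_i=\int_Ke_i^2w$. For every $k$,
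$$\sum_ie_i(x)^2/(\lambda_i+e^{-2k})=L_k(x)-h_k(x)^2, \tag{16}$$
where $h_k$ is the unit vector, for $\|\cdot\|_{k,w}$, proportional to the representer of $g\mapsto\int_Kg$.

Clearly $\int_Kh_k^2=O(1)$. The norm of the functional $g\mapsto\int_Kg$ is bounded away from zero, so
$$|h_k(x)|\le C\Big|\int_KL_k(x,t)\,dt\Big| .$$
If $x$ has order $j$, split this integral over a small neighbourhood of $x$ and its complement. By (14) and the Cauchy–Schwarz inequality, $h_k(x)^2=o\{L_k(x)\}$.

Now take $k=(1-\tau)\ell$ and $I=\{i:\lambda_i\ge n^{-2}\}$. Using (16) at the index $2\ell$, we find that
$$\#I\le2\int_KL_{2\ell}\,w=O(\ell^d),\qquad\sum_{i\notin I}\frac{e_i(x)^2}{\lambda_i+e^{-2k}}\le\frac2nL_{2\ell}(x).$$

Let $f_\theta=f_0+\sum_I\theta_ie_i$. Give the $\theta_i$ independent prior densities $T^{-1}\cos^2(\pi\theta_i/2T)$ on $[-T,T]$, where $T=\pi n^{-\tau/2}$. Each has Fisher information $\pi^2/T^2=ne^{-2k}$. Since $D$ is relatively compact in $D_\tau$,
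$$\sup_D|f_\theta-f_0|\le CT(\#I)^{1/2}\to0 .$$
Hence every $f_\theta$ lies in $\mathcal F$ when $n$ is large. Moreover the information matrix of one observation, with entries $\int_Ke_ie_{i'}/f_\theta$, is at most $\{1+o(1)\}\operatorname{diag}(\lambda_i)$.

The van Trees inequality (Gill and Levit (1995)) states that the Bayes MSE for a linear function $e\cdot\theta$ is at least $e^{\mathsf T}J^{-1}e$, where $J$ is the mean information matrix of the sample plus that of the prior. So for any estimator and any $x\in K$, the prior mean of $E[\tilde f(x)-f_\theta(x)]^2$ is at least
$$\frac{1-o(1)}n\sum_I\frac{e_i(x)^2}{\lambda_i+e^{-2k}}\ \ge\ \frac{1-o(1)}n\Big\{L_k(x)-h_k(x)^2-\frac2nL_{2\ell}(x)\Big\},$$
with $o(1)$ not depending on $x$.

By Theorem 2(b), the integral over $K$ of the expression in braces is $k^d\{\int f_0\,d\mu_\tau+o(1)\}$. By Theorem 2(a), its value at a point of order $j$ is $k^{d+j}\{f_0(x)\rho_\tau(x)+o(1)\}$. Let $\tau\downarrow0$, use (6), and take the supremum over $f_0$. This proves (2) and (3). ∎

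In applications the domain of analyticity will seldom be known. For the MISE this costs nothing to first order.

**THEOREM 3.** *Assume (K). There is an estimator $f_n^*$, depending only on $K$ and the sample, such that for every $D$ satisfying (D) and every bounded $\mathcal F\subset\mathcal A(D)$,*
$$\int_KE[f_n^*(x)-f(x)]^2dx\le\frac{\ell^d}n\Big\{\int f\,d\mu+o(1)\Big\}\qquad\text{uniformly in }f\in\mathcal F.$$

PROOF. We use linear aggregation, as in Rigollet and Tsybakov (2007). Enumerate as $O_1,O_2,\dots$ the symmetric finite unions of rational open balls which contain $K$. Put $m=\lfloor\ell^{1/3}\rfloor$ and $n_2=\lfloor n/m\rfloor$.

From the first $n-n_2$ observations compute the estimates of Section 2 with $D$ replaced by $O_1,\dots,O_m$. Take an orthonormal basis of their span in $L^2(K)$. Let $f_n^*$ be the projection estimate on this basis, computed from the other $n_2$ observations. Conditioning on the first group shows that the MISE of $f_n^*$ exceeds that of any one of the $m$ estimates by at most
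$$m\sup_Kf/n_2=O(\ell^{2/3}/n).$$

Given $D$ and $\tau\in(-\kappa,0)$, some $O_i$ satisfies $D_\tau\subset O_i\subset D$. Inequality (15) did not use (D), so it holds for $O_i$. On the diagonal, the kernel for $O_i$ is at most that for $D_\tau$, because restriction to $D_\tau$ does not increase the norm. Since $n-n_2\sim n$, Theorem 2(b) bounds the MISE of the $i$th estimate by $n^{-1}\ell^d\{\int f\,d\mu_\tau+o(1)\}$, uniformly in $f\in\mathcal F$. Let $\tau\uparrow0$ and use (6). ∎
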